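\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{rem}[defn]{Remark}

\def\eps{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}[1]{\mathbb{E}\big[#1\big]}
\newcommand{\dtv}{d_{TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\im}{im}

\title{\LARGE \bf
A universal prediction horizon for convex stochastic economic MPC
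}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study stochastic economic MPC without terminal conditions for linear systems with bounded i.i.d.\ noise, compact, convex and robustly invariant constraints, and any lower semicontinuous convex stage cost with values in $[0,1]$. Suppose that the noise distribution is $\kappa$-Lipschitz in total variation under shifts across the constraint set, so that $\kappa\ge1$ compares the width of the constraints with that of the noise. We prove that MPC with horizon $N$ then loses at most $7(\kappa N)^{1/3}e^{-N/(81\kappa^2)}$ in expected average cost. No other problem data enter, and no strict convexity, dissipativity or ergodicity is assumed. The exponent is optimal up to a numerical factor. Under some optimal feedback the state converges in distribution at the same exponential rate, and the distributional turnpike property follows if the cost is strictly convex in the control. A cost-independent exponential performance bound also holds when noise with a bounded density acts only on the inputs of a controllable system.
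\end{abstract}

\section{INTRODUCTION}

Stochastic economic Model Predictive Control (MPC) replaces an infinite-horizon problem by a sequence of problems with $N$ steps, and the basic design question is how large $N$ has to be. For schemes without terminal conditions, Schie{\ss}l et al.\ \cite{Schiessl2024} carried the deterministic theory of \cite{Gruene2013} over to stochastic systems. They bound the expected loss per step by a term $\delta(N)\to0$, assuming optimal operation at a stationary process, a distributional turnpike property and a continuity property of the value functions. Stability and performance results based on stochastic dissipativity followed in \cite{Schiessl2025}. In this approach $\delta$ is built from the comparison functions in the hypotheses, which are rarely known.

The exponential rates in the literature typically come from one of two sources. One is curvature of the cost, as in the linear-quadratic regret analysis of \cite{Shin2022}. The other is an ergodicity condition on the dynamics, see \cite{HLL1990,Alden1992} for Markov decision processes, \cite{Conforti2022} for diffusions, and \cite{Arapostathis2019} for convergence results under weaker conditions of this kind. Many economic problems offer neither. A storage problem with piecewise linear prices has no curvature to exploit, and if the noise is small, some feedbacks produce periodic behavior or several invariant sets. Without noise, MPC can fail for arbitrarily long horizons \cite{Mueller2016}, and convexity alone does not prevent this, see Section~\ref{sec:examples}.

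In this paper we show that convexity and noise together yield a rate that does not depend on the cost at all. We consider linear systems with bounded noise, compact, convex and robustly invariant constraints, and normalized convex costs. If the noise distribution is $\kappa$-Lipschitz under shifts across the constraint set, then
\begin{itemize}
\item every horizon $N\ge162\kappa^2\ln(20\kappa/\eps)$ gives an expected average loss of at most $\eps$, for every choice of minimizers, and a corresponding non-average estimate holds;
\item the order $\kappa^2\ln(1/\eps)$ is optimal for $\kappa\ge2$ and $\eps\le10^{-12}\kappa^{-8}$;
\item some optimal closed loop converges in total variation to an optimal stationary distribution with exponential rate at least $1/(81\kappa^2)$, and the finite-horizon turnpike property assumed in \cite{Schiessl2024} holds if the cost is strictly convex in the control.
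\end{itemize}
We also obtain exponential performance estimates, with other cost-independent constants, when noise with a bounded density enters only through the inputs of a controllable system. The results may be viewed as a control counterpart of the theorems of Payne and Weinberger \cite{Payne1960} and Andrews and Clutterbuck \cite{Andrews2011}, in which convexity bounds a spectral gap in terms of the diameter alone.

The proofs combine two classical tools. The first is the product of the differences of states and of shadow prices, which decreases along optimal solutions and underlies stochastic turnpike theory in economics \cite{Brock1978,Marimon1989}. There, strict decrease is obtained from curvature. The second is the coupling of Mineka \cite{Mineka1973}, used with a concave function of a distance as in \cite{Eberle2016,Luo2019}. Our main observation is that this coupling randomly stretches the difference of the states while preserving the expected difference of the prices. As a result, the cube root of their product contracts by a factor that depends only on $\kappa$.

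Section~\ref{sec:setting} states the assumptions and the MPC algorithm, and Section~\ref{sec:contraction} proves the contraction. The performance estimates are derived in Section~\ref{sec:performance} and the turnpike property in Section~\ref{sec:turnpike}. Section~\ref{sec:examples} gives the lower bound and a counterexample, and Section~\ref{sec:conclusion} summarizes the results and their limits.

\section{SETTING AND PRELIMINARIES}\label{sec:setting}

\subsection{Problem formulation}

We consider the system
\begin{equation}\label{eq:sys}
X(k+1)=AX(k)+BU(k)+W(k)
\end{equation}
with states in $\R^n$, controls in $\R^m$ and $X(0)=X_0$. The $W(k)$ are independent of $X_0$ and are i.i.d.\ copies of a random vector $W$ with distribution $P_W$ and compact support $\W$. For a constraint set $\Z\subset\R^n\times\R^m$ we write
\begin{align*}
\X&:=\{x\mid (x,u)\in\Z\text{ for some }u\},\\
\Y&:=\{Ax+Bu\mid(x,u)\in\Z\}.
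\end{align*}
The following assumption is in force throughout the paper.

\begin{ass}[Convex problem]\label{ass:convex}
The set $\Z$ is nonempty, compact and convex, and $\Y+\W\subseteq\X$. The cost $g:\Z\to[0,1]$ is convex and lower semicontinuous.
\end{ass}

The inclusion says that the constraints have been restricted to a robust control invariant set. If there are only compact convex input constraints and $A$ is Schur stable, one may take a large invariant ellipsoid for $\X$. The range $[0,1]$ is a normalization.

Initial values $X_0$ always lie in $\X$. A control process $\mathbf U$ is admissible if $U(k)$ is a measurable function of $X(0),\dots,X(k)$ and $(X(k),U(k))\in\Z$ almost surely. We denote the corresponding solution by $X_{\mathbf U}$. The optimal control problem is to minimize
\begin{equation}\label{eq:ocp}
J_N(X_0,\mathbf U):=\sum_{k=0}^{N-1}\Exp{g(X_{\mathbf U}(k),U(k))}
\end{equation}
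over all admissible $\mathbf U$.

\subsection{Conditions on the noise}

Let $\dtv(P,P'):=\sup_M|P(M)-P'(M)|$. We work with either of the following two conditions.

\begin{ass}[Smooth noise]\label{ass:smooth}
There is $\kappa\ge1$ such that
\[
\dtv(P_W,P_{W+tv})\le\kappa t\quad\text{for all }v\in\Y-\Y,\ t\ge0.
\]
\end{ass}

If $W$ has a density $\rho\in W^{1,1}(\R^n)$, this holds for every $\kappa\ge1$ with $\int|\nabla\rho\cdot v|\le2\kappa$ on $\Y-\Y$. For example, let the components of $W$ be independent with density $\sigma^{-1}\cos^2(\pi w/(2\sigma))$ on $[-\sigma,\sigma]$. Their Fisher information is $\pi^2/\sigma^2$, so the Cauchy--Schwarz inequality allows
\[
\kappa=\max\{1,\ \pi\operatorname{diam}(\Y)/(2\sigma)\}
\]
with the Euclidean diameter, in every dimension. For uniform noise on $[-\sigma,\sigma]^n$ one may replace $\pi\operatorname{diam}(\Y)$ by the $\ell^1$-diameter of $\Y$.

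\begin{ass}[Actuator noise]\label{ass:act}
We have $W=G\Xi$, where $\Xi$ has a bounded, compactly supported Lebesgue density, the pair $(A,G)$ is controllable, and $\im B\subseteq\im G$.
\end{ass}

The main case is $G=B$, where only the inputs are disturbed and the noise may have much lower dimension than the state.

\subsection{Dynamic programming and the MPC algorithm}

For a bounded real or complex function $f$ let $\osc f:=\sup_{x,x'}|f(x)-f(x')|$. A feedback is a Borel map $\mu:\X\to\R^m$ with graph in $\Z$. We set $F_\mu(x):=Ax+B\mu(x)$ and, for bounded Borel $f$ on $\X$ and $y\in\Y$,
\[
Sf(y):=\Exp{f(y+W)},\qquad P_\mu f:=(Sf)\circ F_\mu .
\]
Let $\CC$ be the set of bounded, convex, lower semicontinuous functions on $\X$. The Bellman operator
\begin{equation}\label{eq:bellman}
Th(x):=\min_{u:\,(x,u)\in\Z}\{g(x,u)+Sh(Ax+Bu)\}
\end{equation}
maps $\CC$ into itself. A feedback that attains the minimum for every $x$ is called \emph{$h$-greedy}. Such feedbacks exist, since a Borel function on a Borel set with compact sections has a Borel selection of minimizers if it is lower semicontinuous on each section \cite{Brown1973}. For $h,\tilde h\in\CC$ and $h$-greedy $\mu$, the definition gives
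\begin{equation}\label{eq:basic}
T\tilde h-Th\le P_\mu(\tilde h-h),\qquad \osc Th\le1+\osc h .
\end{equation}
In particular,
\begin{equation}\label{eq:mono}
\inf(\tilde h-h)\le T\tilde h-Th\le\sup(\tilde h-h).
\end{equation}

Put $V_N:=T^N0$. By dynamic programming \cite{Bertsekas1996}, the optimal value of \eqref{eq:ocp} is $\Exp{V_N(X_0)}$. A control is optimal if and only if each $U(k)$ almost surely attains the minimum in \eqref{eq:bellman} for $x=X(k)$ and $h=V_{N-k-1}$. We analyze the implementable scheme of \cite[Algorithm~2]{Schiessl2024}, restated as Algorithm~\ref{alg:mpc}.

\begin{algorithm}
\caption{Stochastic MPC}\label{alg:mpc}
\begin{algorithmic}
\For{$j=0,1,\ldots$}
\State 1.) Observe the realization $x_j$ of $X(j)$.
\State 2.) Minimize \eqref{eq:ocp} with initial value $x_j$.
\State 3.) Apply the first optimal control value $\mu_N(x_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

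Thus $\mu_N$ denotes an arbitrary $V_{N-1}$-greedy feedback. We write $X_\mu$ for the closed-loop solution under a feedback $\mu$, $J_K^{cl}(X_0,\mu)$ for its expected cost over $K$ steps, and $\bar J^{cl}_K:=J^{cl}_K/K$.

\section{CONTRACTION ALONG OPTIMAL SOLUTIONS}\label{sec:contraction}

Optimal feedbacks of convex problems can be expanding or even discontinuous. We therefore measure the distance of two states by means of the value function.

\begin{defn}[Bregman distance]
Let $h$ be a bounded convex function on a convex set, with one-sided directional derivatives $h'(x;v)\in[-\infty,\infty)$. For points $x,x'$ of this set and $v=x'-x$, let
\begin{align*}
&D_h(x,x'):=-h'(x;v)-h'(x';-v)\\
&\quad=\lim_{t\downarrow0}\frac{h(x)+h(x')-h(x+tv)-h(x'-tv)}{t}.
\end{align*}
For a function $f$ on the same set, $[f]_h$ is the infimum of all $c>0$ such that
\[
|f(x)-f(x')|\le c\,D_h(x,x')^{1/3}\quad\text{for all }x,x'.
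\]
\end{defn}

The quantity $D_h$ takes values in $[0,\infty]$ and is additive and positively homogeneous in $h$. For smooth $h$ it equals $\langle\nabla h(x')-\nabla h(x),x'-x\rangle$.

\begin{lem}\label{lem:D}
Let $h\in\CC$, $x,x'\in\X$ and $y,y'\in\Y$.
\begin{enumerate}[(i)]
\item For $v=y'-y$ we have $(Sh)'(y;v)=\Exp{h'(y+W;v)}$. Hence $D_{Sh}(y,y')=\Exp{D_h(y+W,y'+W)}$.
\item If $\mu$ is $h$-greedy, then
\[D_{Sh}(F_\mu(x),F_\mu(x'))\le D_{Th}(x,x').\]
\item If $h\ge0$, then $D_{h^2}(x,x')\ge2|h(x)-h(x')|^2$.
\item If $z=(1-t)x+tx'$ with $0<t<1$, then
\[\tfrac1tD_h(x,z)+\tfrac1{1-t}D_h(z,x')\le D_h(x,x').\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $0<t\le1$ the difference quotients of $h$ at $y+W$ in direction $v$ are at most $\osc h$, and they decrease as $t\downarrow0$. Monotone convergence applies.

(ii) Let $\Psi(x,u)$ be the convex function minimized in \eqref{eq:bellman}, and put $z=(x,\mu(x))$, $z'=(x',\mu(x'))$. Since $\Z$ is convex,
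\[
Th((1-t)x+tx')\le\Psi((1-t)z+tz'),
\]
with equality at $t=0$ and $t=1$. Therefore
\begin{align*}
D_{Th}(x,x')&\ge D_\Psi(z,z')\\
&=D_g(z,z')+D_{Sh}(F_\mu(x),F_\mu(x')).
\end{align*}

(iii) With $a=h(x)$ and $b=h(x')$, convexity gives
\[
h((1-t)x+tx')^2\le(1-t)a^2+tb^2-t(1-t)(a-b)^2.
\]
Add the inequality with $x$ and $x'$ exchanged and insert the sum in the definition of $D_{h^2}$.

(iv) With $v=x'-x$, the right side minus the left side is $h'(z;v)+h'(z;-v)\ge0$ whenever the right side is finite.
\end{proof}

Parts (i) and (ii) say that two optimal solutions driven by the same noise do not move apart in expectation. To obtain a strict contraction we use the following inequality. Let $\Lambda$ take the values $1\pm\eta$ with probability $\gamma$ each and the value $1$ otherwise, where $0\le\eta\le1$. Let $R\ge0$ be integrable, not necessarily independent of $\Lambda$. H\"older's inequality and $\sqrt{1+\eta}+\sqrt{1-\eta}\le2-\eta^2/4$ yield
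\begin{equation}\label{eq:holder}
\begin{split}
\Exp{(\Lambda R)^{1/3}}&\le\Exp{\Lambda^{1/2}}^{2/3}\,\Exp{R}^{1/3}\\
&\le(1-\gamma\eta^2/4)^{2/3}\,\Exp{R}^{1/3}.
\end{split}
\end{equation}

\subsection{Smooth noise}

The next lemma is the core of the paper. We abbreviate
\[
q:=\Big(1-\frac1{54\kappa^2}\Big)^{2/3}<\lambda:=e^{-1/(81\kappa^2)}.
\]

\begin{lem}\label{lem:smooth}
Let Assumption~\ref{ass:smooth} hold, let $h\in\CC$, and let $\mu$ be $h$-greedy. Then $D_{Sh}\le2\kappa\osc h$. Every bounded Borel function $f:\X\to\mathbb C$ with $[f]_h<\infty$ satisfies
\begin{align}
[P_\mu f]_{Th}&\le[Sf]_{Sh}\le q\,[f]_h,\label{eq:contr}\\
\osc P_\mu f&\le(2\kappa\osc h)^{1/3}\,[f]_h.\label{eq:osc}
\end{align}
\end{lem}
\begin{proof}
Fix $y,y'\in\Y$ and put $v=y'-y$. Assumption~\ref{ass:smooth} gives $|Sh(y+tv)-Sh(y)|\le\kappa t\osc h$ for $0\le t\le1$, and likewise at $y'$. Hence $D_{Sh}(y,y')\le2\kappa\osc h$.

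Let $\eta=2/(3\kappa)<1$. The common part $P_W\wedge P_{W-\eta v}$ has mass at least $1-\kappa\eta=1/3$. Let $\nu$ be its multiple of mass $1/6$, and let $\nu'$ be the translate of $\nu$ by $\eta v$. Then $\nu\le P_W/2$ and $\nu'\le P_W/2$. Define the joint distribution of $(W,W')$ as the sum of three measures, namely the images
\begin{itemize}
\item of $\nu$ under $w\mapsto(w,w+\eta v)$,
\item of $\nu$ under $w\mapsto(w+\eta v,w)$,
\item of $P_W-\nu-\nu'$ under $w\mapsto(w,w)$.
\end{itemize}
Both marginals equal $P_W$. The states $X=y+W$ and $X'=y'+W'$ satisfy $X'-X=\Lambda v$, where $\Lambda>0$ is as in \eqref{eq:holder} with $\gamma=1/6$. Consequently
\[
D_h(X,X')=\Lambda R,\qquad R:=-h'(X;v)-h'(X';-v),
\]
and $R\ge0$. Each term of $R$ depends on only one of $W$ and $W'$. Its expectation is thus unaffected by the coupling, and Lemma~\ref{lem:D}(i) gives $\Exp{R}=D_{Sh}(y,y')$. For $c>[f]_h$ we obtain from \eqref{eq:holder}
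\[
|Sf(y)-Sf(y')|\le c\,\Exp{(\Lambda R)^{1/3}}\le c\,q\,D_{Sh}(y,y')^{1/3}.
\]
This proves the second inequality in \eqref{eq:contr} and, with the bound on $D_{Sh}$, also \eqref{eq:osc}. The first inequality in \eqref{eq:contr} follows from Lemma~\ref{lem:D}(ii).
\end{proof}

\subsection{Actuator noise}

Under Assumption~\ref{ass:act} the noise cannot in general be shifted in the direction $v$. What remains true is that no controller can concentrate the state on a small set.

\begin{lem}\label{lem:density}
Under Assumption~\ref{ass:act}, $\X$ has nonempty interior and there is $H\in\N$, independent of $g$, with the following property. For every initial point and every sequence of feedbacks, $X(n)$ has a density bounded by $H$ with respect to the uniform distribution on $\X$.
\end{lem}
\begin{proof}
Write $B=GL$ and $\tilde\Xi(k)=\Xi(k)+LU(k)$. Given the past, $\tilde\Xi(k)$ has a translate of the density of $\Xi$. So $(\tilde\Xi(0),\dots,\tilde\Xi(n-1))$ has a density that is bounded by a fixed constant and supported in a fixed ball. Now
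\[
X(n)=A^nX(0)+\sum_{k=0}^{n-1}A^{n-1-k}G\,\tilde\Xi(k),
\]
and the linear map given by the sum is onto by controllability. Integrating along its kernel gives a uniform bound on the Lebesgue density of $X(n)\in\X$.
\end{proof}

We now replace segments by chains, in the spirit of path coupling \cite{Bubley1997}. A \emph{chain} from $x$ to $x'$ consists of nodes $x=x_0,\dots,x_r=x'$ in $\X$ and numbers $\tau_1,\dots,\tau_r>0$. The node $x_i$ has the time $\tau_1+\dots+\tau_i$. The \emph{duration} of the chain is $\sum_i\tau_i$, and its \emph{$h$-energy} is $\sum_iD_h(x_{i-1},x_i)/\tau_i$.

Let $D^*_h(x,x')\le D_h(x,x')$ be the infimum of duration times energy over all chains from $x$ to $x'$. By scaling, chains of duration one suffice. Define $[f]^*_h$ like $[f]_h$, with $D_h^*$ in place of $D_h$.

\begin{lem}\label{lem:act}
Under Assumption~\ref{ass:act} there is $\Gamma>0$, independent of $g$, such that the following holds. Let $h\in\CC$, let $\pi_j$ be $T^jh$-greedy, and put $\Pi=P_{\pi_{n-1}}\cdots P_{\pi_0}$. Every bounded Borel function $f$ with $[f]_h^*<\infty$ satisfies
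\begin{align}
[\Pi f]^*_{T^nh}&\le e^{-1/(96H^3)}\,[f]^*_h,\label{eq:contr2}\\
\osc\Pi f&\le\Gamma(\osc h)^{1/3}\,[f]^*_h.\label{eq:osc2}
\end{align}
\end{lem}
\begin{proof}
Let $\omega$ denote $n$ successive noise values and $\Prob$ their distribution. Let $\Phi(x,\omega)$ be the state reached from $x$ under $\pi_{n-1},\dots,\pi_0$, so that $\Pi f(x)=\Exp{f(\Phi(x,\omega))}$. Lemma~\ref{lem:D}(i) and (ii), applied $n$ times, give
\begin{equation}\label{eq:sync}
\Exp{D_h(\Phi(x,\omega),\Phi(x',\omega))}\le D_{T^nh}(x,x').
\end{equation}

\emph{Step 1: two nodes with overlapping futures.} Take a chain from $x$ to $x'$ of duration one and $T^nh$-energy at most $E<\infty$. By Lemma~\ref{lem:D}(iv) we may insert nodes at the times $i/(2H)$, $i=0,\dots,2H$, without increasing the energy. Let $\rho_i\le H$ be the density of the image of the node at time $i/(2H)$, as in Lemma~\ref{lem:density}. Integrating
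\[
\sum_i\rho_i\le H+\sum_{i<j}\min\{\rho_i,\rho_j\}
\]
shows that one of the $H(2H+1)$ pairs has a common part of mass at least $(H+1)/(H(2H+1))\ge1/(2H)$. Call these nodes $z$ and $z'$, with $z$ the earlier one. Their times differ by some $\eta\in[1/(2H),1]$.

\emph{Step 2: the coupling.} Take a maximal coupling of the images of $z$ and $z'$ and lift it to the noise by regular conditional distributions. Restrict it to the event that the images agree, and scale it to mass $\gamma=1/(4H)$. This gives a measure $\nu$ on pairs $(\omega,\omega')$ with marginals $\nu_1,\nu_2\le\Prob/2$, under which $\Phi(z,\omega)=\Phi(z',\omega')$. We draw $(\omega,\omega')$ from the sum of (a) $\nu$, (b) its image under exchange of $\omega$ and $\omega'$, and (c) the measure $\Prob-\nu_1-\nu_2$ on the diagonal, and we record which case occurs. Both marginals equal $\Prob$.

\emph{Step 3: splicing.} The nodes $z,z'$ cut the chain into three parts. Let $E_1(\omega),E_2(\omega),E_3(\omega)$ be the $h$-energies of their nodewise images under $\Phi(\cdot,\omega)$, with the $\tau_i$ unchanged. We join $\Phi(x,\omega)$ to $\Phi(x',\omega')$ by a chain of duration $\Lambda$ and energy $R$ as follows.
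\begin{enumerate}[(a)]
\item Use part 1 under $\omega$ and part 3 under $\omega'$. Then $\Lambda=1-\eta$ and $R=E_1(\omega)+E_3(\omega')$. If $\eta=1$, the end points coincide.
\item Here $\Phi(z',\omega)=\Phi(z,\omega')$. Use parts 1 and 2 under $\omega$, then parts 2 and 3 under $\omega'$. Then $\Lambda=1+\eta$ and $R=E_1(\omega)+E_2(\omega)+E_2(\omega')+E_3(\omega')$.
\item Use the whole chain under $\omega=\omega'$. Then $\Lambda=1$ and $R=E_1(\omega)+E_2(\omega)+E_3(\omega')$.
\end{enumerate}
In $\Exp{R}$, the function $E_2$ is integrated against $\nu_1+\nu_2$ in case (b) and against $\Prob-\nu_1-\nu_2$ in case (c). Hence $\Exp{R}=\int(E_1+E_2+E_3)\,d\Prob\le E$ by \eqref{eq:sync}. For $c>[f]_h^*$, inequality \eqref{eq:holder} gives
\[
|\Pi f(x)-\Pi f(x')|\le c\Big(1-\frac1{64H^3}\Big)^{2/3}E^{1/3}.
\]
Taking the infimum over chains proves \eqref{eq:contr2}.

Finally, let $d(x)$ be the distance of $x$ from the boundary of $\X$. Convexity gives, for interior points,
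\[
D_h(x,x')\le\operatorname{diam}(\X)\osc h\,\big(d(x)^{-1}+d(x')^{-1}\big).
\]
Since $\X$ is a convex body, $\{d<t\}$ has volume $O(t)$, so $d^{-1/3}$ is integrable on $\X$. We bound $|f(\Phi(x,\omega))-f(\Phi(x',\omega))|$ by means of the last display and take expectations using Lemma~\ref{lem:density}. This gives \eqref{eq:osc2}.
\end{proof}

\section{PERFORMANCE ESTIMATES}\label{sec:performance}

We first show that the value functions forget the end of the horizon. The lemmas above do not apply directly, because a terminal cost $h$ may be affine along a segment, and then $[h]_h$ may be infinite. We get around this by joining $0$ to $h$ through terminal costs that have enough curvature.

\begin{thm}\label{thm:forget}
For all $N\in\N$ and all $h\in\CC$ with $0\le h\le1$,
\[
\osc(T^{N-1}h-V_{N-1})\le\delta(N)
\]
holds in each of the following cases:
\begin{enumerate}[(i)]
\item under Assumption~\ref{ass:smooth}, with
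\[\delta(N):=7(\kappa N)^{1/3}e^{-N/(81\kappa^2)};\]
\item under Assumption~\ref{ass:act}, with
\[\delta(N):=C_0N^{1/3}e^{-N/(96nH^3)},\]
where $H$ is from Lemma~\ref{lem:density} and $C_0$ is independent of $g$, $h$ and $N$.
\end{enumerate}
In particular, $\osc(V_N-V_{N-1})\le\delta(N)$.
\end{thm}
\begin{proof}
Put $M=N-1$. By \eqref{eq:mono} the left side is at most one, so we may assume $M\ge1$ in case (i) and $M\ge n$ in case (ii). For $0\le t\le1$ let
\[
h_t:=th+t(1-t)h^2,\quad f_t:=\partial_th_t=h+(1-2t)h^2.
\]
Then $h_t\in\CC$, $0\le h_t\le1$, $h_0=0$ and $h_1=h$. Fix $0<t<1$. Lemma~\ref{lem:D}(iii), applied to each link of a chain, and the Cauchy--Schwarz inequality give
\[
D_{h_t}(x,x')\ge D^*_{h_t}(x,x')\ge2t(1-t)|h(x)-h(x')|^2.
\]
Since $|f_t(x)-f_t(x')|\le3|h(x)-h(x')|^{2/3}$, it follows that
\begin{equation}\label{eq:start}
[f_t]_{h_t}\le[f_t]^*_{h_t}\le3\,(2t(1-t))^{-1/3}.
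\end{equation}

Choose $T^jh_t$-greedy feedbacks $\pi_j$ and put $\Pi_t=P_{\pi_{M-1}}\cdots P_{\pi_0}$. By \eqref{eq:basic}, for all $s\in[0,1]$,
\begin{align*}
T^Mh_s-T^Mh_t&\le\Pi_t(h_s-h_t)\\
&=(s-t)\Pi_tf_t+O((s-t)^2).
\end{align*}
The function $s\mapsto T^Mh_s(x)$ is Lipschitz by \eqref{eq:mono}. Letting $s\to t$ from both sides shows that its derivative at $t$, if it exists, equals $\Pi_tf_t(x)$. Hence $\osc(T^Mh-V_M)$ is at most the integral over $t$ of any integrable upper bound for $\osc\Pi_tf_t$.

In case (i), we apply \eqref{eq:contr} $M-1$ times and \eqref{eq:osc} once. With \eqref{eq:start} and $\osc T^{M-1}h_t\le M$ this gives
\[
\osc\Pi_tf_t\le3(\kappa M)^{1/3}q^{M-1}(t(1-t))^{-1/3}.
\]
The claim follows from $\int_0^1(t(1-t))^{-1/3}dt<2.1$ and $q^{M-1}\le e^{2/81}\lambda^N$.

In case (ii), we apply \eqref{eq:contr2} $\lfloor M/n\rfloor-1\ge N/n-2$ times and \eqref{eq:osc2} once. The remaining factors of $\Pi_t$ do not increase the oscillation, and we integrate as before.

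The last assertion is the case $h=V_1$.
\end{proof}

For the rest of this section, Assumption~\ref{ass:smooth} or Assumption~\ref{ass:act} holds, $\delta$ is the corresponding function, and
\[
\Delta(N):=\sum_{j\ge N}\min\{1,\delta(j)\}.
\]
In case (i) we have $\delta(N)=7\cdot81^{1/3}\kappa\,\tau^{1/3}e^{-\tau}$ with $\tau=N/(81\kappa^2)$. Since $\tau^{1/3}e^{-\tau/2}\le0.63$,
\begin{equation}\label{eq:simple}
\delta(N)\le20\kappa\,e^{-N/(162\kappa^2)},
\end{equation}
and comparison with an integral gives $\Delta(1)\le162\kappa^2(1+\ln(20\kappa))$.

The passage from Theorem~\ref{thm:forget} to performance bounds follows the classical pattern of \cite{Odoni1969,HLL1990}.

\begin{lem}\label{lem:limit}
There are $\ell^*\in[0,1]$ and $\hat V\in\CC$ such that $V_N-N\ell^*\to\hat V$ uniformly and $T\hat V=\hat V+\ell^*$. For all $N\in\N$,
\begin{align*}
|V_N-V_{N-1}-\ell^*|&\le\min\{1,\delta(N)\},\\
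\osc(\hat V-V_{N-1})&\le\Delta(N),\qquad \osc V_N\le\Delta(1).
\end{align*}
\end{lem}
\begin{proof}
By \eqref{eq:mono}, the intervals with end points $\inf(V_N-V_{N-1})$ and $\sup(V_N-V_{N-1})$ are nested and lie in $[0,1]$. Their lengths are at most $\delta(N)$, so they have a unique common point $\ell^*$. This gives the first estimate. The convergence and the other estimates follow by summation. By \eqref{eq:mono} we may pass to the limit in $V_N=TV_{N-1}$.
\end{proof}

\subsection{Non-average performance}

The equation $T\hat V=\hat V+\ell^*$ implies that every admissible control satisfies
\begin{equation}\label{eq:lower}
J_K(X_0,\mathbf U)-K\ell^*+\Exp{\hat V(X_{\mathbf U}(K))}\ge\Exp{\hat V(X_0)},
\end{equation}
with equality for $\hat V$-greedy feedbacks. In particular, $\ell^*$ is the optimal average cost. The next theorem shows that MPC almost attains equality. It corresponds to \cite[Theorem~17]{Schiessl2024}, with $\hat V$ in the role of the shifted infinite-horizon value function.

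\begin{thm}\label{thm:nonavg}
Let Assumption~\ref{ass:convex} and one of Assumptions~\ref{ass:smooth} and~\ref{ass:act} hold. For all $X_0$ and all $K,N\in\N$,
\begin{multline*}
J_K^{cl}(X_0,\mu_N)-K\ell^*+\Exp{\hat V(X_{\mu_N}(K))}\\
\le\Exp{\hat V(X_0)}+K\delta(N)+\Delta(N),
\end{multline*}
and
\[
J_K^{cl}(X_0,\mu_N)\le\Exp{V_K(X_0)}+K\delta(N)+2\Delta(1).
\]
\end{thm}
\begin{proof}
Since $\mu_N$ is $V_{N-1}$-greedy, Lemma~\ref{lem:limit} gives
\begin{align*}
g(\cdot,\mu_N(\cdot))&=V_N-P_{\mu_N}V_{N-1}\\
&\le\ell^*+\delta(N)+V_{N-1}-P_{\mu_N}V_{N-1}.
\end{align*}
Summing along the closed loop yields
\begin{multline*}
J_K^{cl}(X_0,\mu_N)\le K(\ell^*+\delta(N))\\
+\Exp{V_{N-1}(X_0)-V_{N-1}(X_{\mu_N}(K))}.
\end{multline*}
The first claim follows from $\osc(\hat V-V_{N-1})\le\Delta(N)$. The second follows from $\osc V_{N-1}\le\Delta(1)$ and $V_K\ge K\ell^*-\Delta(1)$.
\end{proof}

\subsection{Average performance}

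We can now state the main result.

\begin{thm}\label{thm:avg}
Let Assumption~\ref{ass:convex} and one of Assumptions~\ref{ass:smooth} and~\ref{ass:act} hold. For all $X_0$, all $N\in\N$ and every MPC feedback $\mu_N$,
\[
\limsup_{K\to\infty}\bar J_K^{cl}(X_0,\mu_N)\le\ell^*+\delta(N)
\]
with $\delta$ from Theorem~\ref{thm:forget}. Under Assumption~\ref{ass:smooth}, the loss is at most $\eps>0$ whenever
\[
N\ge162\,\kappa^2\ln(20\kappa/\eps).
\]
\end{thm}
\begin{proof}
Divide the first estimate of Theorem~\ref{thm:nonavg} by $K$, use that $\hat V$ is bounded, and apply \eqref{eq:simple}.
\end{proof}

\begin{rem}
The horizon can thus be fixed before the cost is known. The cost may even vary in time, since Section~\ref{sec:contraction} and Theorem~\ref{thm:forget} never use that $g$ is the same in each step. Consider costs $g_0,\dots,g_{K-1}$ as in Assumption~\ref{ass:convex}, and MPC with a preview of $N$ costs and its horizon cut off at time $K$. The cost-to-go it uses differs from the exact one by a function of oscillation at most $\Delta(N)$. Each decision therefore loses at most $\Delta(N)$, and the total expected regret is at most $K\Delta(N)$.
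\end{rem}

\section{DISTRIBUTIONAL TURNPIKE PROPERTY}\label{sec:turnpike}

So far no stationary process was needed. We now construct one and show that it attracts with the factor $\lambda=e^{-1/(81\kappa^2)}$ per step. A statement about all optimal solutions requires some uniqueness, since for $g\equiv0$ every control is optimal.

\begin{thm}\label{thm:turnpike}
Let Assumptions~\ref{ass:convex} and~\ref{ass:smooth} hold. There are a $\hat V$-greedy feedback $\mu^s$, a distribution $P^s_X$ and a problem-dependent constant $C$ with the following properties.
\begin{enumerate}[(i)]
\item The closed loop under $\mu^s$ started in $P^s_X$ is stationary with expected stage cost $\ell^*$. For all $X_0$ and $k$,
\[\dtv(P_{X_{\mu^s}(k)},P^s_X)\le C\lambda^k.\]
\item If $g(x,\cdot)$ is strictly convex for every $x$, there is a nonincreasing sequence $\vartheta(j)\to0$ such that, for all $X_0$ and $N$, the optimal solution $X_N^*$ of \eqref{eq:ocp} and the MPC closed loop satisfy
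\begin{align*}
\dtv(P_{X_N^*(k)},P^s_X)&\le C\lambda^k+\vartheta(N-k),\\
\dtv(P_{X_{\mu_N}(k)},P^s_X)&\le C\lambda^k+\vartheta(N),
\end{align*}
for $0\le k\le N$ and for all $k\ge0$, respectively.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: a compact family of operators.} Let $|\cdot|_\Y$ be the norm with unit ball $\Y-\Y$ on the span of this set. Let $\BB$ be the Banach space of complex functions on $\Y$, modulo constants, with finite norm
\[
\|f\|:=\sup_{y\ne y'}|f(y)-f(y')|\,/\,|y-y'|_\Y^{2/3}.
\]
Then $\osc f\le\|f\|\le\operatorname{Lip}(f)^{2/3}(\osc f)^{1/3}$. For bounded Borel $f$ on $\X$, Assumption~\ref{ass:smooth} gives
\begin{equation}\label{eq:lip}
\|Sf\|\le\operatorname{Lip}(Sf)\le\kappa\osc f.
\end{equation}
Define $Q_\mu f:=S(f\circ F_\mu)$ on $\BB$. By the Arzel\`a--Ascoli theorem, the unit ball of $\BB$ is compact for $\osc$, and the set of $\kappa$-Lipschitz functions is compact in $\BB$. By \eqref{eq:lip}, the $Q_\mu$ map the first set equicontinuously into the second. They are therefore compact operators, and the family of all $Q_\mu$ is relatively compact in the operator norm.

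For two feedbacks put
\[
e(\mu,\tilde\mu):=\sup_{y\in\Y}\Exp{|(F_\mu-F_{\tilde\mu})(y+W)|_\Y^{2/3}}.
\]
Then $|Q_\mu f-Q_{\tilde\mu}f|\le e(\mu,\tilde\mu)\|f\|$ pointwise, and hence $\|Q_\mu-Q_{\tilde\mu}\|\le2\kappa^{2/3}e(\mu,\tilde\mu)^{1/3}$. If two sequences of feedbacks have a difference that tends to zero pointwise, then $e$ tends to zero along them. Indeed, the expectations tend to zero for each $y$, and they are $\kappa$-Lipschitz in $y$ by \eqref{eq:lip}.

\emph{Step 2: regularized costs.} Choose $c>0$ with $c|x|^2\le1$ on $\X$. For $0<\eps<1$ let $g_\eps=(1-\eps)g+\eps c|x|^2$. Let $h=\hat V_\eps$ be the function from Lemma~\ref{lem:limit} for this cost, and let $\mu^\eps$ be greedy for it. The Bellman equation shows that $h-\eps c|x|^2$ is convex. Together with Lemma~\ref{lem:smooth} we obtain
\[
2\eps c|y-y'|^2\le D_{Sh}(y,y')<\infty.
\]
Thus $0<[f]_{Sh}<\infty$ for all nonconstant $f\in\BB$. The Bellman operator of $g_\eps$ changes $h$ only by a constant, so \eqref{eq:contr} and Lemma~\ref{lem:D}(ii) give
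\[
[Q_{\mu^\eps}f]_{Sh}\le q\,[f\circ F_{\mu^\eps}]_h\le q\,[f]_{Sh}.
\]
All eigenvalues of the compact operator $Q_{\mu^\eps}$ therefore have modulus at most $q$, and its spectral radius is at most $q$.

\emph{Step 3: proof of (i).} Since $\Delta$ does not depend on the cost and $|g_\eps-g|\le\eps$, we have
\[
\osc(\hat V_\eps-\hat V)\le2\Delta(N)+2N\eps\quad\text{for every }N.
\]
So, as $\eps\to0$, the functions minimized by $\mu^\eps(x)$ converge uniformly, up to constants, to the one in \eqref{eq:bellman} with $h=\hat V$. Let $\tilde\mu^\eps(x)$ be the nearest point to $\mu^\eps(x)$ in the compact convex set of minimizers of this limit. Then $\tilde\mu^\eps$ is Borel by \cite{Brown1973} and $\hat V$-greedy. Compactness and lower semicontinuity give $\mu^\eps-\tilde\mu^\eps\to0$ pointwise.

By Step~1, along some sequence $\eps\to0$ both $Q_{\mu^\eps}$ and $Q_{\tilde\mu^\eps}$ converge in norm to the same compact operator. The spectral radius is norm continuous on the compact operators of a complex Banach space \cite{Newburgh1951}. Since $q<\lambda$, some $\mu^s:=\tilde\mu^\eps$ has an operator $Q:=Q_{\mu^s}$ with spectral radius less than $\lambda$.

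Write $P=P_{\mu^s}$. From $P^kf=(Q^{k-1}Sf)\circ F_{\mu^s}$ and \eqref{eq:lip} we get a constant $C_1$ with
\begin{equation}\label{eq:mix}
\osc P^kf\le C_1\lambda^k\osc f
\end{equation}
for all bounded Borel $f$ and $k\ge0$. Any two initial distributions thus lead to distributions at time $k$ that are $C_1\lambda^k$-close in total variation. Hence these distributions form a Cauchy sequence, the limit $P^s_X$ is invariant, and the estimate in (i) holds. Integrating $g(\cdot,\mu^s(\cdot))+P\hat V=\hat V+\ell^*$ against $P_X^s$ gives the stationary cost.

\emph{Step 4: proof of (ii).} Now all greedy feedbacks are unique, and $X_N^*$ is generated by $\mu_N,\dots,\mu_1$. Since $\osc(\hat V-V_{i-1})\to0$, we have $\mu_i\to\mu^s$ pointwise, so $e(\mu_i,\mu^s)\to0$.

Let $X$ be generated by any feedbacks $\pi_0,\pi_1,\dots$, let $k\ge1$ and $0\le f\le1$, and put $a_j=\Exp{P^{k-j}f(X(j))}$. Then $a_k=\Exp{f(X(k))}$, and \eqref{eq:mix} gives $|a_1-\int f\,dP_X^s|\le C_1\lambda^{k-1}$. For $1\le j<k$, the state $X(j)$ is the sum of a point of $\Y$ and independent noise. With $\phi_j=SP^{k-j-1}f$, \eqref{eq:lip} and \eqref{eq:mix} yield
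\begin{align*}
|a_{j+1}-a_j|&=\big|\Exp{(\phi_j\circ F_{\pi_j}-\phi_j\circ F_{\mu^s})(X(j))}\big|\\
&\le e(\pi_j,\mu^s)\,\kappa C_1\lambda^{k-j-1}.
\end{align*}
We sum over $j$, with $\pi_j=\mu_{N-j}$ or $\pi_j=\mu_N$. This proves (ii) with $C=\max\{1,C_1/\lambda\}$ and
\[
\vartheta(j)=\frac{\kappa C_1}{1-\lambda}\,\sup_{i\ge\max\{j,1\}}e(\mu_i,\mu^s).
\]
\end{proof}

Part (ii) contains the finite-horizon turnpike property of \cite[Definition~2]{Schiessl2024} in total variation, uniformly in $X_0$. The exceptional times lie at the two ends of the horizon.

\section{EXAMPLES}\label{sec:examples}

\subsection{The exponent is optimal}

A scalar storage problem shows that the time scale $\kappa^2$ cannot be shortened. We write $t_+=\max\{t,0\}$.

\begin{thm}\label{thm:lowerbound}
For every $\kappa\ge2$ there is a scalar problem that satisfies Assumptions~\ref{ass:convex} and~\ref{ass:smooth} with this $\kappa$, has unique MPC feedbacks, and obeys
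\[
\lim_{K\to\infty}\bar J_K^{cl}(X_0,\mu_N)\ge\ell^*+10^{-6}\kappa^{-4}e^{-4N/\kappa^2}
\]
for all $X_0$ and all $N\in\N$.
\end{thm}
\begin{proof}
Let $A=B=1$, let $W$ be uniform on $[-1,1]$, and put $L=\kappa-1$. Take
\begin{gather*}
\Z=\{(x,u)\mid|x|\le\kappa+1,\ |x+u|\le\kappa\},\\
5\kappa\,g(x,u)=|u|+u/2+c(x+u),
\end{gather*}
with $c(y)=2(|y|-L)_+^2$. Both assumptions are readily checked. The functions $\varphi_j(x)=5\kappa V_j(x)+x/2$ satisfy $\varphi_0(x)=x/2$ and
\[
\varphi_{j+1}(x)=\min_{|y|\le\kappa}\{|y-x|+c(y)+S\varphi_j(y)\}.
\]

\emph{Step 1: the feedback.} We show by induction that $p_j=\varphi_j'$ is continuous and nondecreasing, with $|p_j|\le1$ everywhere and $|p_j|<1$ on $[-L,L]$. This is clear for $j=0$.

If it holds for $j$, then $r_j=c'+Sp_j$ is nondecreasing and $5$-Lipschitz. It satisfies $|r_j|<1$ on $[-L,L]$, is strictly increasing outside this interval, and obeys $\pm r_j(\pm(L+\frac12))\ge1$. Hence there are unique $b_j^\pm\in(L,L+\frac12]$ with $r_j(\pm b_j^\pm)=\pm1$. The unique minimizer $y$ is the projection of $x$ onto $[-b_j^-,b_j^+]$. On this interval $p_{j+1}=r_j$, and outside it $p_{j+1}(x)=\operatorname{sign}x$. This completes the induction.

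\emph{Step 2: the interval is not centered.} Put $a_j(x)=p_j(x)+p_j(-x)$, so that $r_j(y)+r_j(-y)=Sa_j(y)$. Let $\alpha=\pi/(2L)$ and $\theta=\sin(\alpha)/\alpha$. Let $\psi(x)=\cos(\alpha x)$ on $[-L,L]$ and $\psi=0$ elsewhere. We claim that $a_j\ge\theta^j\psi$, which is true for $a_0=1$.

Suppose it holds for $j$. Truncation to $[-1,1]$ is odd and monotone, so $Sa_j\ge0$ implies $a_{j+1}\ge0$. Moreover $\psi(x)\ge\cos(\alpha x)$ for $|x|\le L+1$. For $|y|\le L$ we therefore get
\[
a_{j+1}(y)=Sa_j(y)\ge\theta^j\,\Exp{\cos(\alpha(y+W))}=\theta^{j+1}\psi(y),
\]
which proves the claim.

Since $r_j(b_j^+)=-r_j(-b_j^-)$ and $\psi(x)\ge1-x/L$ on $[0,L]$,
\begin{align*}
5|b_j^+-b_j^-|&\ge r_j(-b_j^+)-r_j(-b_j^-)=Sa_j(b_j^+)\\
&\ge\frac{\theta^j}2\int_{L-1/2}^L\psi(x)\,dx\ge\frac{\theta^j}{16L}.
\end{align*}

\emph{Step 3: the loss.} Let $j=N-1$ and write $[-b_j^-,b_j^+]=s+[-b,b]$, so that $|s|\ge\theta^N/(160\kappa)$. In closed loop, $X(k)+U(k)-s$ is a random walk that is projected onto $[-b,b]$ after each step. From every point it is at $b$ after a fixed number of steps with probability bounded away from zero. It is therefore uniformly ergodic, and its invariant distribution is symmetric.

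Let $Z$ have this distribution, and let $Z'$ be the projection of $Z+W$. Then
\[
\tfrac13=\Exp{(Z+W)^2-(Z')^2}\le(2b+1)\,\Prob(|Z'|=b),
\]
so $\Prob(|Z|=b)\ge1/(6\kappa)$.

The feedback that projects onto $[-b,b]$ has the same stationary distribution of controls as $\mu_N$, and its average cost is at least $\ell^*$. Hence $5\kappa$ times the loss of $\mu_N$ is at least $\Exp{c(Z+s)-c(Z)}$. By symmetry this equals
\[
\tfrac12\Exp{c(Z+s)+c(Z-s)-2c(Z)}\ge2s^2\,\Prob(|Z|=b),
\]
where we used the convexity of $c$ and $b\pm s\ge L$. The loss is thus at least $s^2/(15\kappa^2)\ge\theta^{2N}/(384000\kappa^4)$. Finally, $\theta\ge e^{-\alpha^2/5}$ for $0<\alpha\le\pi/2$, and $L\ge\kappa/2$, so $\theta^2\ge e^{-4/\kappa^2}$.
\end{proof}

\begin{cor}
Let $N^*(\kappa,\eps)$ be the shortest horizon for which Algorithm~\ref{alg:mpc} is guaranteed an average loss of at most $\eps$ on all problems satisfying Assumptions~\ref{ass:convex} and~\ref{ass:smooth}, in any dimension. For $\kappa\ge2$ and $0<\eps\le10^{-12}\kappa^{-8}$,
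\[
\tfrac18\kappa^2\ln(1/\eps)\le N^*(\kappa,\eps)\le183\,\kappa^2\ln(1/\eps).
\]
\end{cor}
\begin{proof}
In this range $10^{-6}\kappa^{-4}\ge\eps^{1/2}$ and $20\kappa\le\eps^{-1/8}$. Apply Theorems~\ref{thm:lowerbound} and~\ref{thm:avg}.
\end{proof}

\subsection{The noise cannot be dispensed with}

Without noise the loss need not tend to zero at all. The following example is a convex version of the phase effect found in \cite{Mueller2016}. Consider the system $x^+=-x+u$, $z^+=u$ with constraints $|x|\le1$, $|z|\le2$, $|u-x|\le1$. Before normalization, let the cost be
\[
|u|+2(x^+-x)+u_++(z-u)_+.
\]
The second term telescopes, so $u\equiv0$ attains the optimal average cost $0$.

Let $N$ be odd and $(x_0,z_0)=(-1,-2)$. Then $x_N=1+\sum_k(-1)^ku_k$, so the cost over $N$ steps is at least
\[
(1-x_N)+2(x_N+1)\ge2.
\]
Equality holds exactly if $x_N=-1$, $(-1)^ku_k\le0$ for all $k$, and $-2\le u_0\le u_1\le\dots\le u_{N-1}\le0$. The only such sequence is $(-2,0,\dots,0)$. Its first control leads back to $(-1,-2)$, so MPC pays $2$ in every step, for every odd $N$.

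Now replace $u$ in the dynamics by $u+\Xi$, with $\Xi$ uniform on $[-\sigma,\sigma]$, and tighten the last constraint to $|u-x|\le1-\sigma$. For every $\sigma\in(0,1)$, Assumption~\ref{ass:act} holds with $G=B$, and the loss decays exponentially in $N$.

The example also shows that the condition $\im B\subseteq\im G$ cannot be dropped. Add to the noise-free system a third state with $\xi^+=\Xi$ and $|\xi|\le\sigma$, and regard $\tilde u=u-\xi$ as the input. Then $(A,G)$ is controllable. However, the controller can cancel the noise, and the loss is again $2$ for every odd $N$.

\section{CONCLUSION}\label{sec:conclusion}

For convex problems with linear dynamics, compact invariant constraints and smooth noise, the horizon needed by stochastic economic MPC is governed by the single number $\kappa$. For small $\eps$ its worst-case order is $\kappa^2\ln(1/\eps)$. In this class no turnpike or dissipativity property has to be verified in advance. The results assume that the finite-horizon problems are solved exactly. They do not cover unbounded noise, chance constraints or nonlinear dynamics such as the example in \cite{Schiessl2024}, and we make no claim that the rate for actuator noise is sharp.

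\end{document}
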